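# On the approximability of minmax-regret selection with polyhedral uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averbakh showed that choosing $p$ out of $m$ elements with the smallest worst-case regret is polynomially solvable when the weights range over an axis-parallel box, and NP-hard when they range over a general polytope. We study how well the problem can be approximated beyond such boxes. For an arbitrary polytope given by a linear optimization oracle, we obtain a deterministic polynomial algorithm with ratio $O(\min\{p,m-p,\sqrt m\})$. For every $p$, this ratio is within a factor $O(\log m)$ of the best possible with polynomially many oracle calls. For a polytope given by an explicit list of inequalities, possibly of length superpolynomial in $m$, the Exponential Time Hypothesis excludes polynomial algorithms with ratio $m^c$, for some constant $c>0$. Finally, consider a rectangular box whose edges need not be parallel to the axes. Its center is known to give ratio 2. We prove that ratio $2-\varepsilon$ is $\Sigma_2^p$-hard for every fixed $\varepsilon>0$.

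**Key words.** minmax regret – polyhedral uncertainty – approximation algorithm – lower bounds

## 1. Introduction

When the weights in a combinatorial problem are uncertain, a solution can be judged by its worst-case regret: the largest amount, over all scenarios, by which it exceeds the optimum. The difficulty of minimizing this quantity has two sources, the family of feasible solutions and the set of scenarios. The problem of selecting $p$ out of $m$ elements isolates the second source, since it is trivial when the weights are known.

Averbakh [1] solved this problem in polynomial time for independent intervals of uncertainty, and Conde [5] reduced the running time to $O(m\min\{p,m-p\})$. Averbakh also showed, as a corollary of his result for two scenarios, that the problem is NP-hard when the scenarios form a general polytope. He attributed the contrast to the rectangular shape of the interval scenario set. His hard polytope is a line segment, however, and the reduction is from PARTITION. The result therefore says little about what is lost when the weights are linked by linear constraints.

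Later work gives partial information. Solving the problem for the central scenario yields ratio 2 for intervals [17] and for centrally symmetric sets [6]. Without symmetry, the same argument at the centroid gives only a ratio of order $m$. For an unbounded number of listed scenarios, and hence for their convex hull, no constant ratio is possible unless P = NP [16]. NP-hardness results for other minmax-regret problems with convex scenario sets appear in [4,19]. For interval data, $\Sigma_2^p$-completeness is known for many problems that are already NP-hard without uncertainty [11]. Inapproximability bounds below 2 are known for some polynomially solvable ones, for example $4/3$ for assignment under the Unique Games Conjecture [18]. For selection over a general polytope, we know of neither a sublinear ratio nor a lower bound that is a power of $m$.

Let $q=\min\{p,m-p\}$. We prove the following.

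1) For every polytope, ratio $O(\min\{q,\sqrt m\})$ is attained deterministically in polynomial time, using only linear optimization over the polytope (Theorem 1).

2) With polynomially many optimization and separation calls, even a randomized algorithm has ratio $\Omega(\min\{q/\log m,\sqrt{m/\log m}\})$ (Theorem 2). In this oracle model, the best exponent of $m$ is thus exactly $1/2$.

3) A power of $m$ remains necessary for polynomial algorithms that are given all the inequalities, assuming the Exponential Time Hypothesis (Theorem 3). In these instances the number of inequalities is superpolynomial in $m$.

4) Rectangular shape alone does not make the problem tractable. For rotated boxes, every fixed ratio below 2 is $\Sigma_2^p$-hard (Theorem 4). With an NP oracle, ratio 2 is attained for every explicitly given polytope (Theorem 5). Hence 2 is the exact threshold for polynomial algorithms with an NP oracle, unless the polynomial hierarchy collapses.

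Square-root bounds are familiar from submodular optimization [9,23], and the example in Theorem 2 adapts the hidden-set construction of those papers. Their algorithms do not apply here, since worst-case regret need not be submodular and we cannot evaluate it efficiently. Our algorithm combines the logarithmic barrier [22], online gradient descent [24], a three-wise independent sample space [15], and a moment argument in the spirit of [3]. The use of list-decodable codes in Theorem 4 is inspired by [8,21].

Section 2 fixes the notation. Section 3 develops the algorithm, and Sect. 4 gives the lower bounds for arbitrary polytopes. Rotated boxes are treated in Sect. 5.

## 2. Notation and definitions

Let $|E|=m$ and $1\le p<m$, and let $A$ be the family of $p$-element subsets of $E$. We identify a set with its incidence vector, and write $[1:k]=\{1,\dots,k\}$. A *scenario* is a weight vector $w\in\mathbb R^E$, and $w(X)=\sum_{e\in X}w_e$. The *regret* of $X\in A$ under $w$ is $w(X)-F^*(w)$, where $F^*(w)=\min_{Y\in A}w(Y)$. Regret is a convex function of $w$.

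The set $SS$ of possible scenarios is a nonempty rational polytope. For $c,x\in\mathbb R^E$, put

$$h(c)=\max_{w\in SS}c\cdot w,\qquad Z(x)=\max_{Y\in A}h(x-Y).$$

For $X\in A$, the value $Z(X)\ge0$ is the worst-case regret. We keep the name given to the problem in [1].

**Problem ROB3.** Minimize $Z(X)$ over $X\in A$.

Let $X^*$ be an optimal solution and $Z^*=Z(X^*)$. An algorithm has *ratio* $\rho$ if it returns $X\in A$ with $Z(X)\le\rho Z^*$. It is not required to compute $Z(X)$.

In the *explicit model*, the input includes a system of linear inequalities on the weights that defines $SS$. In the *oracle model*, an oracle returns a maximizer of $c\cdot w$ over $SS$ for any rational $c$, and polynomial time means polynomial in $m$ and the length of the answers. By linear programming, a polynomial algorithm in the oracle model is also one in the explicit model.

Subadditivity and convexity of $h$ give the following.

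**Observation 1.** For all vectors $x,x'$, we have $Z(x)\le h(x-x')+Z(x')$. If $x'\in\operatorname{conv}A$, then $h(x-x')\le Z(x)$.

**Lemma 1.** *Given a nonempty list $\mathcal L\subseteq A$, one can find $X\in\mathcal L$ with $Z(X)\le2\min_{X'\in\mathcal L}Z(X')$ using $|\mathcal L|^2$ oracle calls.*

*Proof.* Choose $X\in\mathcal L$ minimizing $\max_{Y\in\mathcal L}h(X-Y)$. For any $X'\in\mathcal L$,

$$h(X-X')\le\max_{Y\in\mathcal L}h(X'-Y)\le Z(X').$$

Now apply Observation 1. □

## 3. The case of an arbitrary polytope: an algorithm

By Lemma 1, it is enough to generate polynomially many solutions of which one is good. We first fix the status of some elements, so that the remaining ones have similar weights in every scenario.

Let $d(e,f)=\max_{w\in SS}(w_e-w_f)$. These numbers satisfy the triangle inequality, and $d(e,e)=0$. Put

$$U=\{0\}\cup\{k\,d(e,f)\mid k\in[1:q],\ d(e,f)>0\}.$$

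**Observation 2.** Some $T\in U$ satisfies $Z^*\le T\le2Z^*$.

*Proof.* Let $\delta$ be the maximum of 0 and the values $d(e,f)$ with $e\in X^*$, $f\notin X^*$. A single exchange shows that $\delta\le Z^*$. Every $Y\in A$ is obtained from $X^*$ by at most $q$ exchanges, so $Z^*\le q\delta$. Take $T=0$ if $\delta=0$, and $T=\lceil Z^*/\delta\rceil\delta$ otherwise. □

For $T\ge0$, define

$$L=\{e\mid d(e,f)\le T\text{ for at least }m-p\text{ elements }f\ne e\},$$

$$R=\{f\mid d(e,f)\le T\text{ for at least }p\text{ elements }e\ne f\}.$$

Put $I=E\setminus R$, $M=L\cap R$, $n=|M|$ and $r=p-|I|$.

**Lemma 2.** *If $T\ge Z^*$, then $I\subseteq X^*\subseteq I\cup M$, and $|w_e-w_f|\le3T$ for all $e,f\in M$ and $w\in SS$.*

*Proof.* We have $d(e,f)\le T$ whenever $e\in X^*$ and $f\notin X^*$. Hence $X^*\subseteq L$ and $E\setminus X^*\subseteq R$, which gives the inclusions.

For each $e\in L$ there is $e'\in X^*$ with $d(e,e')\le T$. If $e\in X^*$, take $e'=e$. Otherwise use the definition of $L$, noting that only $m-p-1$ other elements lie outside $X^*$. Likewise, for each $f\in R$ there is $f'\notin X^*$ with $d(f',f)\le T$. Thus, for $e,f\in M$,

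$$d(e,f)\le d(e,e')+d(e',f')+d(f',f)\le3T.\qquad\square$$

Suppose $T\ge Z^*$. If $T=0$ or $r\in\{0,n\}$, Lemma 2 shows that $I$ together with any $r$ elements of $M$ is optimal. In the discussion leading to the algorithm, we therefore adopt

**Assumption 1.** $T\ge Z^*$, $T>0$ and $0<r<n$.

Let $B^*=X^*\cap M$. Choose a prime $N$ with $n<N\le2n$, and let

$$G=\{1/N,2/N,\dots,(N-1)/N\}^M.$$

We regard points of $G$ as fractional guesses for $B^*$. Their coordinates need not sum to $r$.

For $w\in SS$, let $\gamma$ be the $r$-th smallest weight in $M$. Define $u=u(w)\in\mathbb R^M$ by $u_e=(w_e-\gamma)/(3T)$. By Lemma 2, $|u_e|\le1$ and $|u_e-u_f|\le1$. For $x\in[0,1]^M$, put

$$Q(x,w)=\max_{Y\subseteq M}u\cdot(x-Y)=\sum_{e:\,u_e>0}x_eu_e+\sum_{e:\,u_e<0}(1-x_e)|u_e|.\tag{1}$$

The maximum is attained by a set of $r$ lightest elements of $M$, whatever $x$ is. Together with $I$, this set is feasible. Consequently,

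$$Q(B^*,w)\le\frac{Z^*}{3T}\le\frac13,\qquad Q(x,w)-Q(B^*,w)=u\cdot(x-B^*).\tag{2}$$

For $x\in G$, put

$$v_e=x_e(1-x_e),\qquad V=\sum_{e\in M}v_e,\qquad \bar u=\frac1V\sum_{e\in M}v_eu_e.$$

The next procedure either finds a scenario that separates $x$ from $B^*$, or certifies a variance bound for all scenarios at once.

Identify $M$ with a subset of the field of residues modulo $N$. Each of the $N^3$ polynomials $\varphi$ of degree at most 2 over this field defines a *sample*

$$Y=\{e\in M\mid\varphi(e)\in\{0,\dots,Nx_e-1\}\}.$$

For uniformly random $\varphi$, the indicators $Y_e$ are three-wise independent and have means $x_e$.

**Procedure TEST($x$).**

1. For each sample $Y$, put $D_Y=\sum_{e\in M}(x_e-Y_e)$ and $c_Y=x-Y-(D_Y/V)v$. Extend $c_Y$ by zeros outside $M$.
2. For each sample $Y$, obtain a maximizer $w^Y$ of $c_Y\cdot w$ over $SS$.
3. If $Q(x,w^Y)>4$ for some $Y$, return one such $w^Y$. Otherwise report that $x$ *passes*.

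**Lemma 3.** *If $x$ passes, then every $w\in SS$ satisfies $\sum_{e\in M}v_e(u_e-\bar u)^2\le15^2$.*

*Proof.* Since $|u_e-\bar u|\le1$, we may assume $V>4$.

The coordinates of $c_Y$ sum to zero, so $c_Y\cdot w=3T\,c_Y\cdot u(w)$. Thus $w^Y$ also maximizes

$$c_Y\cdot u=(x-Y)\cdot u-D_Y\bar u=\sum_e(x_e-Y_e)(u_e-\bar u).$$

At $w=w^Y$, formula (1) gives $(x-Y)\cdot u\le4$ and $V|\bar u|\le\sum_ev_e|u_e|\le4$. It follows that, for every sample $Y$ and every $w\in SS$,

$$\sum_e(x_e-Y_e)(u_e-\bar u)\le4+\frac4V\sum_e|x_e-Y_e|.\tag{3}$$

Fix $w\in SS$. For $Y_e\in\{0,1\}$ we have

$$|x_e-Y_e|=2v_e-(1-2x_e)(x_e-Y_e).$$

Put $a_e=u_e-\bar u+4(1-2x_e)/V$, so that $|a_e|\le2$. Then (3) says that the random variable $\xi=\sum_ea_e(x_e-Y_e)$ never exceeds 12.

Let $s^2=\sum_ev_ea_e^2$. Three-wise independence gives $\mathbb E\xi=0$, $\mathbb E\xi^2=s^2$ and

$$\mathbb E\xi^3=\sum_ea_e^3\,\mathbb E(x_e-Y_e)^3\ge-2s^2.$$

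Therefore

$$0\le\mathbb E\big[(12-\xi)(\xi+14)^2\big]=2352-16s^2-\mathbb E\xi^3\le2352-14s^2,$$

and $s<13$. By the triangle inequality for the Euclidean norm with weights $v_e$,

$$\Big(\sum_ev_e(u_e-\bar u)^2\Big)^{1/2}\le s+\frac4{\sqrt V}<15.\qquad\square$$

We now attach to each $x\in G$ a direction $g(x)\in[-1,1]^M$. If TEST($x$) returns a scenario $w$, let $g(x)=u(w)$. If $x$ passes, let

$$g_e(x)=\frac1N\Big(\frac1{1-x_e}-\frac1{x_e}\Big).$$

Let $B(x)$ consist of $r$ elements of $M$ with the largest values $x_e$, and let $X(x)=I\cup B(x)$.

**Lemma 4.** *If $g(x)\cdot(x-B^*)\le3$, then $h(X(x)-X^*)\le T\min\{3q,180\sqrt n\}$.*

*Proof.* The bound $3qT$ follows from Lemma 2. If TEST($x$) returned a scenario, (2) would give $g(x)\cdot(x-B^*)>4-1/3$. So $x$ passes.

For $B\subseteq M$, put

$$\Psi(B)=\sum_{e\in B}\frac1{x_e}+\sum_{e\in M\setminus B}\frac1{1-x_e}.$$

Comparing terms gives $N\,g(x)\cdot(x-B)=\Psi(B)-2n$. Hence $\Psi(B^*)\le2n+3N\le8n$. The function $1/z-1/(1-z)$ is decreasing, so $B(x)$ minimizes $\Psi$ among sets of size $r$. Thus $\Psi(B(x))\le8n$ as well.

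Let $D$ be the symmetric difference of $B(x)$ and $B^*$. For $e\in D$, one term of $1/v_e=1/x_e+1/(1-x_e)$ occurs in $\Psi(B(x))$ and the other in $\Psi(B^*)$. Therefore $\sum_{e\in D}1/v_e\le16n$.

The two sets have the same size. By the Cauchy–Schwarz inequality and Lemma 3, every $w\in SS$ satisfies

$$w(B(x))-w(B^*)\le3T\sum_{e\in D}|u_e-\bar u|\le3T\cdot15\cdot4\sqrt n.\qquad\square$$

We cannot check the hypothesis of Lemma 4, because $B^*$ is unknown. When it fails, however, a short step against $g(x)$ brings us closer to $B^*$. It therefore suffices to keep stepping and to record every solution encountered.

**Algorithm 1.**

*Preprocessing:* Compute all $d(e,f)$ and the set $U$. Start with an empty list $\mathcal L$.

For every $T\in U$, perform Steps 1–3.

1. Compute $I,M,n,r$. If $r<0$ or $r>n$, go to the next $T$.
2. If $T=0$ or $r\in\{0,n\}$, add to $\mathcal L$ the union of $I$ and any $r$ elements of $M$, and go to the next $T$.
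3. Choose $N$, set $z=0\in\mathbb R^M$, and repeat the following $nN$ times.
   - Let $x$ be a point of $G$ nearest to $z$. Add $X(x)$ to $\mathcal L$.
   - Compute $g(x)$. Round its coordinates toward zero to multiples of $1/N$, obtaining $\hat g$.
   - Replace $z$ by $z-\hat g/N$, and truncate each coordinate to $[0,1]$.

*Output:* The member of $\mathcal L$ selected by Lemma 1.

**Theorem 1.** *Algorithm 1 is a deterministic polynomial algorithm for Problem ROB3, in both models, with ratio at most $2+\min\{12q,720\sqrt m\}$.*

*Proof.* There are at most $qm^2+1$ values of $T$. Each requires at most $2m^2$ iterations, with at most $8m^3$ oracle calls per iteration. The coordinates of $z$ remain multiples of $1/N^2$ in $[0,1]$. Hence the running time is polynomial, and every recorded set is feasible.

Consider the value $T$ from Observation 2. By Lemma 2, it is not discarded in Step 1. If Step 2 applies, an optimal solution is recorded. Otherwise Assumption 1 holds.

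Suppose that $g(x)\cdot(x-B^*)>3$ in some iteration. Both $x-z$ and $g(x)-\hat g$ have coordinates of absolute value at most $1/N$, so

$$\hat g\cdot(z-B^*)>3-2n/N>1.$$

Truncation does not increase the Euclidean distance to $B^*$. Thus the next point $z'$ satisfies

$$\|z'-B^*\|^2<\|z-B^*\|^2-\frac2N+\frac n{N^2}<\|z-B^*\|^2-\frac1N.$$

The initial squared distance is less than $n$, so this cannot happen in all $nN$ iterations. In some iteration Lemma 4 applies, and Observation 1 gives

$$Z(X(x))\le\big(1+\min\{6q,360\sqrt m\}\big)Z^*.$$

The final selection loses at most a factor of 2. □

## 4. The case of an arbitrary polytope: lower bounds

In the next theorem the algorithm may also call a separation oracle. Given a point, this oracle either confirms that it lies in $SS$ or returns a valid inequality that the point violates. Computation between calls is unrestricted.

**Theorem 2.** *Let $a\ge1$ and $1\le p<m$, and put*

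$$k=\min\{q,\lfloor\sqrt{m\ln m}\rfloor\},\qquad t=\lceil(a+5)\ln m\rceil.$$

*For every randomized algorithm making at most $m^a$ optimization and separation calls, there is an instance in the oracle model with $Z^*\le t$ on which the output $X$ satisfies $Z(X)\ge k$ with probability at least $1-2/m$.*

*Proof.* Negating the scenarios and complementing the solutions preserves regret, as in [1]. We may thus assume $p\le m/2$. Split $E$ into $E_0$ and $E_1$ with $|E_0|=p-k$. Then $|E_1|\ge m/2$ and $|E_1|\ge2k$. Define

$$P=\{w\mid w_e=-k\text{ on }E_0,\ \ 0\le w_e\le1\text{ on }E_1,\ \ w(E_1)\le k\}.$$

For a uniformly random $k$-subset $H$ of $E_1$, let $P_H=\{w\in P\mid w(H)\le t\}$. On $P_H$, the solution $E_0\cup H$ has worst-case regret at most $t$.

Fix $w\in P$. The expectation of a convex function of a sum sampled without replacement is at most its expectation with replacement [13, Theorem 4]. Since $\exp(z)\le1+2z$ on $[0,1]$,

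$$\mathbb E\exp(w(H))\le(1+2k/|E_1|)^k\le\exp(4k^2/m)\le m^4.$$

Markov's inequality gives

$$\Pr[w\notin P_H]\le m^{-a-1}.\tag{4}$$

Fix oracles for $P$. Let the oracles for $P_H$ repeat their answers whenever these are valid for $P_H$. Fix the random choices of the algorithm, run it on $P$, and call the output $X$. Collect the maximizers it receives and those separation queries that lie in $P$. If $E_0\subseteq X$, also collect the scenario $w^X\in P$ equal to 1 on $X\cap E_1$ and to 0 on the rest of $E_1$.

These at most $m^a+1$ points do not depend on $H$. By (4), they all lie in $P_H$ with probability at least $1-2/m$. In that event, the run on $P_H$ is identical to the run on $P$.

If $E_0\subseteq X$, the regret of $X$ under $w^X$ is $k$. If $E_0\not\subseteq X$, its regret is at least $k$ under the scenario that vanishes on $E_1$. Averaging over the random choices of the algorithm yields a fixed $H$ as required. □

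The polytopes in this proof are difficult only because one inequality is hidden. We next show that a power of $m$ is needed even when the whole system is visible.

**Problem LABEL COVER.** The input is a bipartite graph, label sets $\Lambda_1$ and $\Lambda_2$ for its left and right vertices, and a possibly partial map $\pi_i:\Lambda_1\to\Lambda_2$ for every edge $i$. A labeling satisfies $i$ if $\pi_i$ sends the label of its left end $u(i)$ to the label of its right end $v(i)$. The *value* is the largest fraction of edges satisfied by one labeling.

We use the theorem of Moshkovitz and Raz [20], with the error set to a sufficiently small negative power of the input size.

**Fact 1.** *There is $\delta>0$ such that a 3SAT formula of size $n$ can be converted in time $2^{O(\sqrt n)}$ into a LABEL COVER instance with $n^{O(1)}$ vertices and edges, $2\le|\Lambda_2|\le n^{O(1)}$, and $|\Lambda_1|\le2^{O(\sqrt n)}$. The value is 1 if the formula is satisfiable, and at most $n^{-\delta}$ otherwise.*

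**Theorem 3.** *There is $c>0$ with the following property. If Problem ROB3 in the explicit model has an algorithm with ratio $m^c$ and running time polynomial in the input length, then 3SAT is solvable in time $2^{O(\sqrt n)}$. In particular, the Exponential Time Hypothesis [14] excludes such an algorithm.*

*Proof.* Take an instance from Fact 1, with $n$ large. Let $p$ be its number of edges and $t=\lceil n^{\delta/3}\rceil$. For a left vertex $u$, let $\Pi_u$ be the set of ordered pairs of edges $(i,j)$ with $u(i)=u$ and $v(i)=v(j)$. We allow $i=j$.

*Reduction.* Introduce a variable $\mu_u$ for every left vertex. Introduce a variable $\lambda_{ijb}$ for every pair with $v(i)=v(j)$ and every $b\in\Lambda_2$. Impose

$$0\le\lambda_{ijb}\le t,\qquad\mu_u\ge0,\qquad\sum_u\mu_u\le1,$$

$$\sum_{(i,j)\in\Pi_u}\lambda_{i,j,\pi_i(a)}\le\mu_u\quad\text{for all }u\text{ and all }a\in\Lambda_1,\tag{5}$$

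omitting terms for which $\pi_i(a)$ is undefined.

For each edge $j$ and label $b\in\Lambda_2$, create a *label element* $(j,b)$ of weight $\sum_i\lambda_{ijb}$. For each variable, create an *auxiliary element* whose weight is $t$ plus that variable. The constraints can now be written in terms of the weights alone. They define a nonempty polytope of nonnegative scenarios, with $m=n^{O(1)}$ and description length $2^{O(\sqrt n)}$.

Suppose that labels $a_u,b_v$ satisfy every edge. Select $(j,b_{v(j)})$ for every $j$. By (5), this set weighs at most $\sum_u\mu_u\le1$ in every scenario. Hence $Z^*\le1$.

For an arbitrary $X\in A$, put $X_j=\{b\mid(j,b)\in X\}$ and $\omega_j=1/\deg v(j)$. Define

$$n_u=\sum_{(i,j)\in\Pi_u}\omega_j|X_j|,\qquad s_u=\max_{a\in\Lambda_1}\ \sum_{(i,j)\in\Pi_u:\ \pi_i(a)\in X_j}\omega_j.$$

Call $X$ *consistent* if

(i) it contains no auxiliary element;

(ii) $|X_j|\le t$ for every $j$;

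(iii) $s_u\ge n_u/t$ for every $u$.

We claim that $Z(X)<t$ implies consistency. If (i) fails, setting all variables to zero gives regret at least $t$. Assume (i). In each of the next two scenarios, unspecified variables are zero. All label elements outside $X$ then have weight zero. There are at least $p$ of them, so $F^*(w)=0$.

If (ii) fails for $j$, set $\mu_{u(j)}=1$ and $\lambda_{jjb}=1$ for $b\in X_j$. This is feasible and gives regret $|X_j|>t$.

If (iii) fails for $u$, then $n_u>0$. Set $\mu_u=1$ and $\lambda_{ijb}=t\omega_j/n_u$ for $(i,j)\in\Pi_u$ and $b\in X_j$. Each of these values is at most $t$, and the left side of (5) for $u$ is at most $ts_u/n_u<1$. The scenario is feasible and gives regret $t$. This proves the claim.

Next, a consistent $X$ forces the value to be at least $1/t^2$. Give each left vertex $u$ a label attaining $s_u$. At each right vertex, choose an incident edge $j$ uniformly, and then a uniform label from $X_j$ (any label if $X_j$ is empty). By (i), $\sum_un_u=\sum_j|X_j|=p$. By (ii) and (iii), the expected number of satisfied edges is at least

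$$\sum_u\frac{s_u}t\ge\sum_u\frac{n_u}{t^2}=\frac p{t^2}.$$

For large $n$ we have $1/t^2>n^{-\delta}$. Thus an unsatisfiable formula admits no consistent set.

Choose $c>0$ so that $m^c<t$ for all large $n$. An algorithm with ratio $m^c$ then returns a consistent set exactly when the formula is satisfiable. Running it and checking consistency takes time $2^{O(\sqrt n)}$. □

## 5. The case of a rotated box

A *rotated box* is a set

$$\Big\{w^0+\sum_{i=1}^ms_ig_i\ \Big|\ s\in[0,1]^m\Big\},$$

where $w^0$ is rational and $g_1,\dots,g_m$ are nonzero, pairwise orthogonal rational vectors. It is defined by $2m$ inequalities.

We recall why its center $\bar w$ gives ratio 2 [6,17]. Let $X$ be optimal for $\bar w$. For $w\in SS$, the reflected point $2\bar w-w$ also lies in $SS$, and so

$$(X-X^*)\cdot w\le(X^*-X)\cdot(2\bar w-w)\le Z^*.$$

Observation 1 gives $Z(X)\le2Z^*$.

To show that this cannot be improved, we use two published results. The first concerns list decoding [12], and the second concerns proofs of proximity, also called assignment testers [2,7].

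**Fact 2.** *For every fixed $\tau>0$ there are a finite alphabet $\Lambda$, $|\Lambda|\ge2$, and polynomial-time computable encodings $C:\{0,1\}^n\to\Lambda^\ell$, $\ell=n^{O(1)}$, with the following property. Given any word in $\Lambda^\ell$, one can list in polynomial time all messages whose encodings agree with it in at least $\tau\ell$ positions.*

**Fact 3.** *There are constants $k_0$ and $\kappa>0$ and a polynomial algorithm that converts a Boolean circuit into constraints on its inputs and on additional Boolean variables. Each constraint involves at most $k_0$ variables. Every accepted input extends to an assignment satisfying all constraints. If an input differs from every accepted input in more than a fraction $\theta\le1$ of the positions, each of its extensions violates at least a fraction $\kappa\theta$ of the constraints.*

For a Boolean formula $\psi(\alpha,\beta)$, call an assignment $\alpha$ *winning* if $\psi(\alpha,\beta)$ is true for all $\beta$. Deciding whether a winning assignment exists is $\Sigma_2^p$-complete.

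**Theorem 4.** *Fix $\varepsilon\in(0,1)$. From $\psi$ one can construct in polynomial time a number $\Delta>0$ and an instance of Problem ROB3 whose scenario set is a rotated box, such that:*

*a) if a winning assignment exists, then $Z^*\le(1+\varepsilon)\Delta$;*

*b) from any $X\in A$ with $Z(X)<2\Delta$, one can compute in polynomial time a list containing a winning assignment.*

*In particular, distinguishing $Z^*\le(1+\varepsilon)\Delta$ from $Z^*\ge2\Delta$ is $\Sigma_2^p$-hard.*

*Proof.* Fix $\eta\le\varepsilon/3$ with $1/\eta$ a positive integer. Encode the assignments $\alpha$ by Fact 2 with $\tau=\eta^2/4$. Put $E_1=[1:\ell]\times\Lambda$, and let

$$C_\alpha=\{(i,C(\alpha)_i)\mid i\in[1:\ell]\}.$$

For $B\subseteq E_1$ with $|B|\le\ell$, define

$$\operatorname{List}(B)=\{\alpha\mid|B\cap C_\alpha|\ge\eta\ell\}.$$

This list is computable in polynomial time. Indeed, discard the positions at which $B$ has more than $2/\eta$ symbols; there are at most $\eta\ell/2$ of them. The rest of $B$ is covered by $2/\eta$ words. For each $\alpha$ in the list, one of these words agrees with $C(\alpha)$ in at least $\eta^2\ell/4$ positions, so Fact 2 applies.

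Call $B$ *refutable* if $|B|\le\ell$ and $\operatorname{List}(B)$ contains no winning assignment. Refutability has a polynomial certificate, consisting of a falsifying $\beta$ for each member of the list.

*Tests.* We construct a polynomial number $J$ of tests on Boolean variables $s=(s_1,\dots,s_\nu)$. Each test involves a nonempty set of variables of bounded size. The variables include one variable $s_e$ for each $e\in E_1$. Write $S=\{e\in E_1\mid s_e=1\}$, and let $\operatorname{sat}(s)$ be the number of satisfied tests. We require two properties.

(T1) For every refutable $B$, some $s$ has $S=B$ and $\operatorname{sat}(s)=J$.

(T2) If $\operatorname{sat}(s)>\eta J$, then $S$ differs from a refutable set in at most $\eta\ell$ elements.

Take a circuit whose input consists of a certificate and enough copies of the incidence vector of $B$ to fill at least half of the input. The circuit checks that the copies agree and that the certificate proves $B$ refutable. Apply Fact 3, and then identify corresponding variables of the copies.

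If $S$ differs from every refutable set in more than $\eta\ell$ elements, the input has relative distance more than $\theta=\eta/(2|\Lambda|)$ from every accepted input. At least a fraction $\kappa\theta$ of the constraints then fails. Choose a constant $k$ with $(1-\kappa\theta)^k\le\eta$. The conjunctions of all ordered $k$-tuples of constraints are tests with properties (T1) and (T2).

*Reduction.* Put $p=\ell+J$ and $\Delta=\ell J$. Let $s$ range over $[0,1]^\nu$, and create three kinds of elements.

- A *code element* for each $e\in E_1$, of weight $Js_e$.
- $J$ *fillers*, of weight 0.
- A *test element* for each test and each assignment $b$ to its variables that satisfies it. Its weight is $-\ell+5\Delta\sum_i|s_i-b_i|$, where $i$ runs over the variables of the test.

Since $b_i\in\{0,1\}$, all weights are affine in $s$. Write the scenario as $w^0+\sum_is_ig_i$.

We make the vectors $g_i$ orthogonal by adding *padding elements*. For each $i$, add a coordinate that equals 1 in $g_i$. For each pair $i<j$, add a coordinate that equals 1 in $g_i$ and $-g_i\cdot g_j$ in $g_j$, using the inner product of the original vectors. All other new entries are zero. The extended vectors are nonzero and pairwise orthogonal. Choose the new coordinates of $w^0$ so that every padding element always weighs at least $5\Delta$.

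We first analyze this $\nu$-dimensional box. By convexity of regret, only $s\in\{0,1\}^\nu$ matter. At such a point, exactly $\operatorname{sat}(s)$ test elements have weight $-\ell$, and all other test elements weigh at least $4\Delta$. No other weight is negative. The fillers together with any $\ell$ code elements form a feasible set, so

$$-\Delta\le-\ell\operatorname{sat}(s)\le F^*(w)\le\Delta.\tag{6}$$

Suppose $\alpha$ is winning. Select $C_\alpha$ and the fillers. By (6), the regret is at most

$$J|S\cap C_\alpha|+\ell\operatorname{sat}(s).\tag{7}$$

If $\operatorname{sat}(s)\le\eta J$, this is at most $(1+\eta)\Delta$. Otherwise (T2) supplies a refutable $B$ within distance $\eta\ell$ of $S$. As $\alpha\notin\operatorname{List}(B)$, we get $|S\cap C_\alpha|\le2\eta\ell$, and (7) is at most $(1+2\eta)\Delta$.

Now suppose $Z(X)<2\Delta$. If $X$ contained a test or padding element, some vertex of the box would give that element weight at least $4\Delta$. Then $w(X)\ge3\Delta$, and (6) would give regret at least $2\Delta$. Hence $X$ consists of fillers and at least $\ell$ code elements. Let $B$ be any $\ell$ of these code elements.

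If $B$ were refutable, take $s$ from (T1). Then $w(X)=\Delta$. The $J$ test elements of weight $-\ell$, together with $\ell$ code elements outside $B$, form a feasible set of weight $-\Delta$. This again gives regret at least $2\Delta$. So $B$ is not refutable, and $\operatorname{List}(B)$ contains a winning assignment.

It remains to make the box full-dimensional. Extend $g_1,\dots,g_\nu$ to an orthogonal rational basis by Gram–Schmidt orthogonalization without normalization, which takes polynomial time. Scale the added vectors so that their $\ell_1$-norms sum to at most $\eta\Delta$. The new box contains the old one, and each $Z(X)$ increases by at most $\eta\Delta$. Thus b) is preserved, and a) holds with the bound $(1+3\eta)\Delta$. □

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. A polynomial algorithm with ratio $2-\varepsilon$ for rotated boxes implies $\mathrm P=\mathrm{NP}$. Such an algorithm with an NP oracle implies $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.*

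*Proof.* Apply Theorem 4 with $\varepsilon/2$. Since $(2-\varepsilon)(1+\varepsilon/2)<2$, the output yields a list containing a winning assignment whenever one exists. An NP oracle can check each member. If $\psi$ has no variables $\beta$, the check needs no oracle, and we have decided satisfiability. □

With an NP oracle, the matching upper bound does not require symmetry.

**Theorem 5.** *For every polytope in the explicit model, ratio 2 is attainable in polynomial time with an NP oracle.*

*Proof.* First minimize $Z(x)$ over $\operatorname{conv}A=\{x\in[0,1]^E\mid\sum_ex_e=p\}$. This is the linear program of minimizing $z$ subject to $x\in\operatorname{conv}A$ and $z\ge w\cdot(x-Y)$, for all $Y\in A$ and all vertices $w$ of $SS$.

Since $h$ is computable in polynomial time, the NP oracle lets us find $Y$ with $h(x-Y)>z$ whenever there is one. Linear programming then gives a violated inequality. By the polynomial equivalence of separation and optimization for rational polyhedra [10], we obtain a minimizer $x^*$. Clearly $Z(x^*)\le Z^*$.

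Next, use binary search with the NP oracle to find $X\in A$ minimizing $h(X-x^*)$. Observation 1 gives

$$Z(X)\le h(X-x^*)+Z(x^*)\le h(X^*-x^*)+Z^*\le2Z^*.\qquad\square$$

## 6. Conclusion

The polynomial solvability proved in [1] depends on the alignment of the box with the coordinate axes. Once the box may be rotated, no polynomial algorithm improves the ratio of the central scenario by a constant, even with an NP oracle, unless the polynomial hierarchy collapses. For arbitrary polytopes in the oracle model, the best polynomial-time ratio, taken over all $p$, lies between $\Omega(\sqrt{m/\log m})$ and $O(\sqrt m)$.

Two gaps remain. One is the factor $\sqrt{\log m}$ between these bounds. The other concerns explicit systems of inequalities: under the Exponential Time Hypothesis the best exponent of $m$ is positive and at most $1/2$, but we have not determined its value.
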